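\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ALE}{\textsf{ALE}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\poly}{poly}

\title{Ordinal Embedding without a Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

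\begin{document}
\maketitle

\begin{abstract}
Ordinal embedding places $n$ items in $\R^d$ using answers to questions of the form ``is item $j$ or item $k$ closer to item $i$?''. Guarantees for scalable algorithms assume that the answers come from a true embedding, either exactly or through a known link function. We remove this assumption. For an arbitrary oracle, we compute an embedding whose expected triplet error is at most $\OPT+\eps$, where $\OPT$ is the least error attainable in $\R^d$. The algorithm asks $O(dn/\eps^2)+\poly(d/\eps)$ non-adaptive queries and runs in time $n(1/\eps)^{O(d)}+2^{\poly(d/\eps)}$. For large $n$ the number of queries is optimal up to an absolute constant, even among adaptive algorithms with unlimited time. We also treat triplets that are sampled uniformly instead of being chosen. For fixed $d$ and $\eps$, we reach error $9\,\OPT+\eps$ for every oracle from $O(n)$ such triplets in $O(n\log n)$ time. Under Massart noise, the same resources recover all but an $\eps$ fraction of the comparisons of an arbitrary configuration.
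\end{abstract}

\section{Introduction}

People compare similarities more readily than they rate them. Ordinal embedding turns such comparisons into coordinates, which can then be used for visualization, clustering and search. The quality of an embedding is usually measured by how often it mispredicts the answer to a random triplet.

The methods used in practice minimize a surrogate loss \cite{agarwal,ste} and carry no guarantee of finding the best $d$-dimensional embedding. The methods that come with guarantees rely on a model. Jain, Jamieson and Nowak \cite{jain} recover the points when the answers follow a known link function. Under the Bradley--Terry--Luce (BTL) link, Ghosh, Chen and Yue \cite{ghosh} showed that landmarks reduce the running time to linear in the size of the data, with a sample bound of order $d^8n\log n$. They presented this as a first step in understanding how statistical and computational efficiency trade off when $n$ is large.

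Human answers need not follow a known link, be transitive, or come from points in $\R^d$ at all. The natural goal is then to compete with the best embedding. With unlimited computation, $O(dn/\eps^2)$ random triplets suffice to come within $\eps$ of it \cite{alon}. The best efficient guarantee we know of is much weaker. It holds only for $d=1$, reads all $\Theta(n^3)$ answers, needs time of order $n^7$, and returns error $O(\OPT^{1/8})$ \cite{fan}.

\paragraph{Our contribution.}
We show that for large $n$ there is no trade-off, and that no model is needed.
\begin{itemize}
\item Our algorithm, \emph{Agnostic Landmark Embedding} (\ALE), reaches error $\OPT+\eps$ for every oracle and in every dimension. It asks $O(d/\eps^2)$ queries per item and runs in time linear in $n$ (Theorem~\ref{thm:main}).
\item Every algorithm needs $\Omega(d/\eps^2)$ queries per item (Theorem~\ref{thm:lower}). In the worst case, neither adaptivity nor extra time saves more than a constant factor.
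\item Landmark methods cannot use a data set of uniformly sampled triplets directly. We reduce that setting to \ALE. From $O(n)$ uniform triplets we get error $9\,\OPT+\eps$ for every oracle, and arbitrarily accurate recovery of the comparisons under Massart noise (Theorem~\ref{thm:passive}). For points that fill a domain, the coordinates are recovered too, with no knowledge of the link (Corollary~\ref{cor:coord}).
\end{itemize}
These are theoretical results. The running times contain an additive term $2^{\poly(d/\eps)}$, which does not grow with $n$ but is too large for direct use.

\section{Related Work}

\paragraph{Ordinal embedding}
Exact comparisons among points that fill a domain determine the points in the limit \cite{kleindessner,arias}. Triplet predictions in $\R^d$ have VC dimension $O(dn)$ \cite{alon}, which gives the sample bound quoted above for empirical risk minimization. On an arbitrary sparse set of triplets that minimization is intractable. Under the Unique Games Conjecture it is hard to beat a random embedding, even on instances that are almost satisfiable on a line \cite{collapse}. Some restriction on how triplets are weighted is therefore needed. Like \cite{jain,fan}, we weight them equally.

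\paragraph{Landmarks}
Arias-Castro \cite{arias} proves consistency of a landmark design for exact answers, and Ghosh et al.\ \cite{ghosh} do so for BTL answers. Both estimate the true positions of the landmarks and then place the other items. Both measure error in coordinates, so their bounds are not directly comparable with ours. In our setting the landmarks have no true positions.

\paragraph{Dense constraint satisfaction}
Splitting variables into batches, guessing the values of a fresh sample for each batch, and analyzing the result by a hybrid argument is due to Goldreich, Goldwasser and Ron \cite{ggr}. Their method needs a finite alphabet. Over the reals, Cohen-Addad et al.\ \cite{lra} give an additive scheme for $\ell_0$ rank-$d$ approximation in time $n^{(1/\eps)^{\poly(d)}}$. Recent work treats the fitting of Euclidean distances \cite{fitting} and dense versions of order-type and related problems \cite{dorfer}. Semialgebraic regularity \cite{fps} also offers a route to a finite alphabet, through an enumeration that is doubly exponential in $d$. What Theorem~\ref{thm:main} adds is the optimal number of queries, together with linear time and a singly exponential overhead.

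\paragraph{Ranking and learning with noise}
Section~\ref{sec:passive} borrows three ideas. The first is that ordering by the number of wins approximates the best ranking \cite{cfr,dg}. The second is the multicalibration iteration of \cite{multical}. The third is that stationary points of a smoothed zero--one loss can be accurate under Massart noise, which was shown in \cite{dktz} for halfspaces with known, well-distributed features. Here the features are unknown and arbitrary.

\section{Problem Statement}

A triplet is an element $t=(i,j,k)$ of $[n]^3$. An \emph{oracle} is given by an arbitrary function $T:[n]^3\to[-1,1]$. Each query at $t$ returns an independent answer $y\in\{\pm1\}$ with mean $T(t)$, where $y=+1$ means that $j$ is farther from $i$ than $k$ is. A fixed table of answers is the case $|T|=1$. The BTL model is the case $T(t)=\tanh((D_{ij}-D_{ik})/2)$, where $D$ is a matrix of squared distances. Triplets with a repeated index make up at most a $3/n$ fraction, and may be answered by a coin flip.

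Let $P(u,v,w)=\|u-v\|^2-\|u-w\|^2$. An embedding $X=(x_1,\dots,x_n)\in(\R^d)^n$ predicts $h_X(t)=\sign P(x_i,x_j,x_k)$. For $g,g':[n]^3\to\{-1,0,1\}$ and a uniformly random $t$, put
\[
\err(g)=\Pr[y\ne g(t)],\qquad \dis(g,g')=\Pr[g(t)\ne g'(t)].
\]
We write $X$ in place of $h_X$ in these expressions. Note that $|\err(g)-\err(g')|\le\dis(g,g')$, and that a tie always counts as an error. Call $X$ \emph{generic} if $h_X(i,j,k)\neq0$ whenever $j\ne k$. A small perturbation makes any embedding generic without changing its nonzero predictions.

\begin{problem}[Agnostic Ordinal Embedding]
Let $\OPT=\min_{X\in(\R^d)^n}\err(X)$. Given $n$, $d$, $\eps\in(0,1/2]$ and access to an oracle, output $\wh X\in(\R^d)^n$ with $\E\err(\wh X)\le\OPT+\eps$.
\end{problem}

\section{Agnostic Landmark Embedding}

\ALE{} compares every item with a small set of landmarks. Any guess of the landmark positions then determines an embedding of all the items. We show that some guess is nearly optimal, and that the continuum of guesses can be replaced by a list whose length does not depend on $n$. Algorithm~\ref{alg:main} gives the pseudocode.

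\subsection{Preliminaries}

\paragraph{Conventions}
The letter $C$ denotes absolute constants, and $O(\cdot)$ and $\poly(\cdot)$ hide only absolute constants. Real arithmetic and drawing a random index have unit cost, except that the term $2^{\poly(d/\eps)}$ counts bit operations. An embedding is output as a table of rational points and one pointer per item.

\paragraph{Queries}
Set $B=\lceil96/\eps\rceil$ and $s=\lceil C d/\eps^2\rceil$. Split $[n]$ into batches $I_1,\dots,I_B$ of size at most $\lceil n/B\rceil$. For each batch $b$, draw $s$ landmark pairs $(a_{br},a'_{br})$ independently and uniformly from $[n]^2$. For each $i\in I_b$ and $r\in[s]$, query
\begin{equation}\label{eq:queries}
(i,a_{br},a'_{br}),\qquad(a_{br},i,a'_{br}),\qquad(a_{br},a'_{br},i).
\end{equation}
The answers form the \emph{profile} $y_i\in\{\pm1\}^{3s}$ of item $i$.

\begin{algorithm}[t]
\caption{Agnostic Landmark Embedding (\ALE)}\label{alg:main}
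\begin{algorithmic}[1]
\State \textbf{Input:} number of items $n$; dimension $d$; accuracy $\eps$; an oracle
\State Compute the list $\cL$ of codebooks of Lemma~\ref{lem:list} \Comment{uses no data}
\State Draw the landmarks and collect the profiles \eqref{eq:queries}
\State Query $m_0=\lceil 8\eps^{-2}\log(2|\cL|)\rceil$ further independent uniform triplets
\ForAll{$\cC\in\cL$}
\State Decode with $\cC$ the at most $3m_0$ items in these triplets
\State $\wh e(\cC)\gets$ fraction of the $m_0$ answers that are mispredicted
\EndFor
\State $\wh\cC\gets$ a minimizer of $\wh e$
\State \textbf{Output:} $\wh X=X(\wh\cC)$ \Comment{decode all items once}
\end{algorithmic}
\end{algorithm}

\subsection{Placing Items from a Guess}

A \emph{guess} $Z=(Z_1,\dots,Z_B)\in\R^{2Bsd}$ assigns positions $(z_{br},z'_{br})$ to each landmark pair. The \emph{signature} $\sigma_b(x;Z)\in\{-1,0,1\}^{3s}$ of a point $x\in\R^d$ lists the signs of
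\begin{equation}\label{eq:polys}
P(x,z_{br},z'_{br}),\qquad P(z_{br},x,z'_{br}),\qquad P(z_{br},z'_{br},x),\qquad r\in[s].
\end{equation}
Let $\Sigma_b(Z)$ be the set of signatures of all points. Each function in \eqref{eq:polys} is affine in $(x,\|x\|^2)\in\R^{d+1}$. Counting the faces of a hyperplane arrangement gives
\begin{equation}\label{eq:cells}
|\Sigma_b(Z)|\le\sum_{q=0}^{d+1}2^q\binom{3s}{q}\le\Big(\frac{6es}{d+1}\Big)^{d+1}=(1/\eps)^{O(d)}.
\end{equation}

We now choose one point for each signature, by a rule with a short algebraic description. Call the polynomials in \eqref{eq:polys} $p_1,\dots,p_{3s}$, and define
\[
K_b(\sigma;Z)=\big\{(u,x)\in\R\times\R^d:\ \|x\|^2\le u,\quad p_q(x)=0\text{ if }\sigma_q=0,\quad u\,\sigma_qp_q(x)\ge1\text{ if }\sigma_q\ne0\big\}.
\]
The projection of this set on $x$ is exactly the set of points with signature $\sigma$. The set is closed, and it becomes compact when $u$ is bounded above. So for $\sigma\in\Sigma_b(Z)$ it has a lexicographically least element. The $x$-part of that element is the \emph{canonical point} $c_b(\sigma;Z)$.

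For $i\in I_b$, let $\sigma^i$ be the element of $\Sigma_b(Z)$ closest to $y_i$ in Hamming distance, with ties broken lexicographically. The embedding $X(Z)$ places $i$ at $c_b(\sigma^i;Z)$.

\subsection{Replacing Guesses by a Finite List}

Good embeddings may use many different scales, so we enumerate guesses by their combinatorial behavior. A \emph{codebook} $\cC$ consists of a nonempty set $\Sigma_b\subseteq\{-1,0,1\}^{3s}$ for each $b$, and a point of $\mathbb{Q}^d$ for each $\sigma\in\Sigma_b$. It decodes an item $i\in I_b$ by finding the signature in $\Sigma_b$ closest to $y_i$, as above, and returning the associated point. Call the resulting embedding $X(\cC)$.

\begin{lemma}\label{lem:list}
In $2^{\poly(d/\eps)}$ bit operations one can compute a list $\cL$ of codebooks, depending only on $d$ and $\eps$, whose signature sets satisfy \eqref{eq:cells} and which has the following property. For every guess $Z$ there is $\cC\in\cL$ such that $\err(X(\cC))\le\err(X(Z))$ for every oracle and all profiles.
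\end{lemma}

\section{Theoretical Analysis}

\subsection{Sample Complexity}

The main statistical step is that a good guess exists.

\begin{lemma}\label{lem:guess}
For every oracle, every $s\geq1$ and every $B\le n$,
\[
\E\min_Z\err(X(Z))\le\OPT+C\sqrt{d/s}+24/B.
\]
\end{lemma}

The guess we construct is not simply the position of the landmarks in an optimal embedding. If all items responded to that embedding at once, each could move to a place that is good only while the others stay put. Instead, each batch responds to an embedding in which the earlier batches have already moved.

\begin{theorem}\label{thm:main}
For every oracle, every $d\geq1$ and every $n\ge100/\eps$, the output of \ALE{} satisfies
\[
\E\err(\wh X)\le\OPT+\eps.
\]
\ALE{} uses $O(d/\eps^3)$ landmarks, makes $O(dn/\eps^2)+\poly(d/\eps)$ non-adaptive queries, and runs in time $n(1/\eps)^{O(d)}+2^{\poly(d/\eps)}$. Moreover, $\E|\wh e(\wh\cC)-\OPT|\le\eps$, and computing $\wh e(\wh\cC)$ alone takes only $\poly(d/\eps)$ queries.
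\end{theorem}

Lemmas~\ref{lem:list} and~\ref{lem:guess} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}. The last statement lets one compare candidate dimensions at a cost that does not depend on $n$. The next result, proved in Appendix~\ref{app:lower}, shows that the leading term in the number of queries is optimal in $n$, $d$ and $\eps$ at once.

\begin{theorem}\label{thm:lower}
Let $n\ge4d$. For every randomized algorithm that makes at most $m$ adaptive queries and outputs an embedding $\wh X$, there is an oracle with
\[
\E\err(\wh X)\ge\OPT+2^{-11}\min\{1,\sqrt{dn/m}\}.
\]
\end{theorem}

\subsection{Computational Complexity}\label{sec:time}

Building $\cL$ takes time $2^{\poly(d/\eps)}$. Hence $\log|\cL|$ and $m_0$ are $\poly(d/\eps)$, and the loop over $\cL$ also takes time $2^{\poly(d/\eps)}$. Only the winning codebook is applied to all items. By \eqref{eq:cells}, this costs $(1/\eps)^{O(d)}$ per item.

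The dependence on $1/\eps$ cannot be polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for $d=1$. To see this, adapt the reduction in \cite{collapse}. Given an oriented graph, take polynomially many copies of each vertex and of one extra anchor item. Let $T(i,j,k)=1$ when $i$ is a copy of the anchor and $(j,k)$ is a copy of an arc, and let $T=0$ otherwise. Choosing one random copy of each item turns a generic embedding into an ordering of the vertices, and every ordering can be realized on a ray. Thus inverse polynomial accuracy solves Maximum Acyclic Subgraph.

\section{Uniformly Sampled Triplets}\label{sec:passive}

Suppose now that the learner only sees independent uniform triplets and their answers. Among $O(n)$ of these, almost none involve two members of a given small landmark set. We therefore first learn a predictor $g:[n]^3\to\{\pm1\}$ that is cheap to evaluate. We then run \ALE{} with accuracy $\eps/2$ and with $g$ as its oracle. For any fixed embedding $X^*$, Theorem~\ref{thm:main} and the triangle inequality give
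\begin{equation}\label{eq:round}
\E\dis(\wh X,X^*)\le2\,\E\dis(g,X^*)+\eps/2.
\end{equation}

For $\beta\in(0,1]$, call an oracle \emph{$(\beta,\nu)$-reliable} for $X^*$ if $T(t)h_{X^*}(t)\ge\beta$ for all but a fraction $\nu$ of the triplets. This is Massart noise with a few arbitrary exceptions. Each other answer is correct with probability at least $(1+\beta)/2$, and this probability may vary with the triplet in any way.

For a matrix $V$, write $\partial V(t)=V_{ij}-V_{ik}$. For $\kappa\ge1$, call an embedding with squared distance matrix $D\neq0$ \emph{$\kappa$-spread} if
\[
\Pr\big[|\partial D|\le u\,(\E(\partial D)^2)^{1/2}\big]\le\kappa u\qquad\text{for all }u\ge n^{-1/3}.
\]
This says that near-ties are not unusually frequent.

\begin{theorem}\label{thm:passive}
In each case below, if $n\ge\Gamma$, an algorithm that uses at most $\Gamma n$ uniform triplets and $\Gamma n\log n+2^{\poly(d/\eps)}$ time outputs $\wh X\in(\R^d)^n$ with the stated guarantee.
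\begin{enumerate}
\item[(a)] For every oracle, $\E\err(\wh X)\le9\,\OPT+\eps$, with $\Gamma=(1/\eps)^{O(d)}$.
\item[(b)] For every $X^*\in(\R^d)^n$ and every oracle that is $(\beta,(\beta\eps)^C)$-reliable for it, $\E\dis(\wh X,X^*)\le\eps$, with $\Gamma=(\beta\eps)^{-O(d)}$.
\item[(c)] For every $\kappa$-spread $X^*\in(\R^d)^n$ and every oracle that is $(\beta,(\beta\eps/\kappa)^C)$-reliable for it, $\E\dis(\wh X,X^*)\le\eps$, with $\Gamma=\poly(d\kappa/(\beta\eps))$.
\end{enumerate}
The algorithm is given $d$, $\eps$ and, where they appear, $\beta$ and $\kappa$. A predictor $g$ with the same guarantee is available after time $\Gamma n\log n$.
\end{theorem}

The proof is in Appendix~\ref{app:passive}. It replaces distances by their ranks within each row. For any configuration, the matrix of ranks has evenly spaced rows and is close to a matrix with few distinct rows. These two facts take the place of the usual margin and incoherence assumptions.

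Comparisons do not determine the coordinates of an arbitrary configuration, since two distant clusters can be moved further apart \cite{ej}. They do when the points fill a connected domain.

\begin{corollary}\label{cor:coord}
Fix $d$ and $\beta$. Suppose that, as $n\to\infty$, the empirical distribution of $x_1^*,\dots,x_n^*$ converges weakly to a distribution with a positive density on a bounded connected open set. Suppose that $T(t)h_{X^*}(t)\ge\beta$ for every triplet of distinct items. If $m/n\to\infty$, then from at most $m$ uniform triplets one can compute in time $n^{1+o(1)}$ an embedding such that
\[
\inf_{S\text{ a similarity}}\ \frac1n\sum_{i=1}^n\min\{1,\|S\wh x_i-x_i^*\|^2\}\longrightarrow0\quad\text{in probability.}
\]
\end{corollary}

\section{Conclusion}

With landmark queries and many items, the best $d$-dimensional embedding of an arbitrary oracle can be approximated in linear time from the optimal number of comparisons. With uniform triplets, linearly many comparisons give a constant-factor approximation up to an additive $\eps$, and recovery under Massart noise. We have not determined the best factor in Theorem~\ref{thm:passive}(a), or whether $\Gamma$ can be polynomial in $d$ in parts (a) and (b). It would also be useful to find conditions under which the search over codebooks can be replaced by a practical procedure.

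\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:list}}

We use two results of real algebraic geometry \cite[Theorems 14.16 and 13.22]{bpr}. Consider $q$ integer polynomials in $k$ variables, of degree at most $\Delta\geq2$ and coefficient length at most $L$.
\begin{enumerate}
\item[(R1)] A prenex formula in these polynomials with at most two blocks of quantifiers can be converted to an equivalent quantifier-free formula. This takes $(q\Delta)^{\poly(k)}$ bit operations, times a polynomial in $L$ and the length of the formula.
\item[(R2)] In $(q\Delta)^{O(k)}\poly(L)$ bit operations one can compute a point realizing each realizable sign vector of the polynomials. Its coordinates are given as rational functions of one specified real root of an integer polynomial.
\end{enumerate}
In both cases the degrees and coefficient lengths in the output obey the same bound as the time. In this proof, \emph{moderate} means at most $2^{\poly(d/\eps)}$.

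Define the \emph{type} of a guess $Z$ to consist of the sets $\Sigma_b(Z)$ and the signs of
\begin{equation}\label{eq:type}
P\big(c_b(\sigma;Z),\,c_{b'}(\sigma';Z),\,c_{b''}(\sigma'';Z)\big)
\end{equation}
for all triples of canonical points. The statement $\sigma\in\Sigma_b(Z)$ is an existential formula in $Z$. The statement that three given canonical points exist and that \eqref{eq:type} has a given sign is an $\exists\forall$ formula in $Z$. It says that there are three pairs $(u,x)$, each in its set $K_b(\sigma;Z)$ and lexicographically at most every element of that set, whose $x$-parts give that sign.

There are at most $4(B3^{3s})^3$ such formulas. Each has $\poly(d/\eps)$ variables and polynomials, of degree at most three and with bounded coefficients. Apply (R1) to each, and let $\mathcal Q$ be the set of all polynomials in the outputs. The size of $\mathcal Q$, its degrees and its coefficient lengths are moderate. The signs of $\mathcal Q$ at $Z$ determine the type of $Z$. Since $Z$ has only $2Bsd$ coordinates, (R2) produces a guess of every type in moderate time.

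Fix one of these guesses. Using its description from (R2), each of its canonical points is the unique solution of an $\exists\forall$ formula with $\poly(d/\eps)$ variables and moderate size and degree. So (R1) and (R2) compute all its canonical points in moderate time. Their coordinates are algebraic numbers of moderate degree and moderate logarithmic height.

A value \eqref{eq:type} is a quadratic polynomial in only $3d$ of these numbers, so its degree and logarithmic height are also moderate. By Liouville's inequality, a nonzero algebraic number of degree $\Delta$ and logarithmic height $H$ has absolute value in $[e^{-\Delta H},e^{\Delta H}]$. This bounds the coordinates from above and the nonzero values \eqref{eq:type} from below. Rounding the canonical points to a moderate number of binary digits therefore preserves every nonzero sign in \eqref{eq:type}. Add to $\cL$ the codebook formed by the signature sets and the rounded points.

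Now let $Z$ be any guess, and let $\cC$ be a codebook built from a guess of the same type. The two have the same signature sets, so they assign the same signature to each item. Hence $h_{X(\cC)}(t)=h_{X(Z)}(t)$ whenever the right side is nonzero. Ties are always errors, so $\err(X(\cC))\le\err(X(Z))$. \qed

\subsection{Proof of Lemma~\ref{lem:guess}}

We construct embeddings $X^0,\dots,X^B$ and a guess $Z$. Let $X^0$ be a fixed optimal embedding. Given $X^{b-1}$, let $Z_b$ list the positions in $X^{b-1}$ of the landmarks of batch $b$. Obtain $X^b$ by moving each $i\in I_b$ to $c_b(\sigma^i;Z)$, which depends only on $Z_b$ and $y_i$. Then $X^B=X(Z)$, and $X^{b-1}$ is independent of the landmarks and answers of batch $b$.

Fix $b$, condition on $X^{b-1}$, and write $x_a$ for $x_a^{b-1}$. Let $\ell_t(u,v,w)$ be the probability that the answer to $t$ differs from $\sign P(u,v,w)$. For $i\in I_b$ and $x\in\R^d$, let $\wh F_i(x)$ be the Hamming distance between $\sigma_b(x;Z)$ and $y_i$, divided by $s$. Its mean is
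\[
F_i(x)=\E_{a,a'}\big[\ell_{(i,a,a')}(x,x_a,x_{a'})+\ell_{(a,i,a')}(x_a,x,x_{a'})+\ell_{(a,a',i)}(x_a,x_{a'},x)\big],
\]
where $a,a'$ are independent and uniform in $[n]$.

The function $\wh F_i$ is a sum of three empirical averages, one for each slot, each over $s$ independent copies of a triple $(z,z',y)$. The first averages $\one\{yP(x,z,z')\le0\}$. As $x$ varies, the functions $(z,z',y)\mapsto yP(x,z,z')$ lie in a vector space of dimension at most $d+2$, because $P$ is linear in $(1,x,\|x\|^2)$. So these indicators form a class of VC dimension at most $d+2$. The same holds for the other two slots. A class of VC dimension $v$ has expected uniform deviation at most $C\sqrt{v/s}$ \cite[Theorem 8.3.23]{hdp}. Since $x_i^b$ minimizes $\wh F_i$ over $\R^d$,
\begin{equation}\label{eq:oneitem}
\E\big[F_i(x_i^b)-F_i(x_i^{b-1})\big]\le2\,\E\sup_x|\wh F_i(x)-F_i(x)|\le C\sqrt{d/s}.
\end{equation}

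For a triplet $t$, let $\delta(t)$ be the change in $\ell_t$ when all three arguments move from their positions in $X^{b-1}$ to those in $X^b$. Let $\delta_p(t)$ be the change when only argument $p$ moves. Then
\[
\E_t\,\delta(t)=\err(X^b)-\err(X^{b-1}),\qquad
\E_t\sum_{p=1}^3\delta_p(t)=\frac1n\sum_{i\in I_b}\big[F_i(x_i^b)-F_i(x_i^{b-1})\big].
\]
If at most one slot of $t$ holds an item of $I_b$, then $\delta(t)=\sum_p\delta_p(t)$. With $v_b=|I_b|/n$, the other triplets have probability at most $3v_b^2$, and on them the two sides differ by at most $4$. Together with \eqref{eq:oneitem}, this gives
\[
\E\big[\err(X^b)-\err(X^{b-1})\big]\le Cv_b\sqrt{d/s}+12v_b^2.
\]
Sum over $b$, using $\sum_bv_b=1$ and $v_b\le1/B+1/n\le2/B$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take the constant in the definition of $s$ large enough. Lemmas~\ref{lem:list} and~\ref{lem:guess} then show that $e^*=\min_{\cC\in\cL}\err(X(\cC))$ satisfies $\E e^*\le\OPT+\eps/2$. Also $e^*\ge\OPT$ always.

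Given the profiles, the embeddings $X(\cC)$ are fixed and the $m_0$ further triplets are independent of them. By Hoeffding's maximal inequality, $\xi=\max_\cC|\wh e(\cC)-\err(X(\cC))|$ satisfies
\[
\E\xi\le\sqrt{\log(2|\cL|)/(2m_0)}\le\eps/4.
\]
Both accuracy claims follow, since $\err(\wh X)\le e^*+2\xi$ and $|\wh e(\wh\cC)-e^*|\le\xi$.

There are at most $2Bs$ landmarks and $3sn+m_0$ queries, and no query depends on an answer. Computing $\wh e$ needs the profiles of at most $3m_0$ items, and so at most $(9s+1)m_0$ queries. The running time was bounded in Section~\ref{sec:time}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Assouad's method. Let $r=\lfloor n/(4d)\rfloor\ge n/(8d)$ and $\gamma=\frac14\min\{1,\sqrt{dn/m}\}$. Split the items into sets $S_1,\dots,S_d$ of size $r$, a set $S_0$ of size $dr$, and a remainder $A$ of size at least $n/2$. For $\theta\in\{\pm1\}^{A\times[d]}$, define
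\[
T(i,j,k)=-T(i,k,j)=\gamma\theta_{ia}\qquad\text{for }i\in A,\ a\in[d],\ j\in S_a,\ k\in S_0,
\]
and $T=0$ elsewhere.

Place $S_0$ at the origin, $S_a$ at the basis vector $e_a$, and $i\in A$ at the point $x_i$ with coordinates $(1-\theta_{ia})/2$. Then $P(x_i,e_a,0)=\theta_{ia}$. A generic perturbation of this embedding has the least possible error $(1-|T(t)|)/2$ on every triplet with $j\ne k$. All embeddings have error $1$ when $j=k$.

For $c=(i,a)$, let $f_c$ be the fraction of pairs $(j,k)\in S_a\times S_0$ with $h_{\wh X}(i,j,k)\ne\theta_c$. Let $\bar f$ be the average of the $f_c$. Each such triplet has excess error at least $\gamma$, so
\[
\err(\wh X)-\OPT\ge\gamma\,\frac{(dr)^2|A|}{n^3}\,\bar f\ge\frac{\gamma}{128}\,\bar f.
\]

Let $\theta^c$ be $\theta$ with coordinate $c$ flipped, and let $Q_\theta$ be the law of the transcript and output. For any fixed output, the values of $f_c$ under $\theta$ and $\theta^c$ sum to at least $1$. Hence
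\[
\E_\theta f_c+\E_{\theta^c}f_c\ge1-\mathrm{TV}(Q_\theta,Q_{\theta^c}).
\]
Let $N_c$ count the queries whose mean involves $\theta_c$, so that $\sum_cN_c\le m$. The chain rule gives
\[
\mathrm{KL}(Q_\theta\|Q_{\theta^c})=\gamma\log\frac{1+\gamma}{1-\gamma}\cdot\E_\theta N_c\le4\gamma^2\,\E_\theta N_c.
\]
By Pinsker's and Jensen's inequalities, the average over $c$ of the total variation distances is at most $(2\gamma^2m/(d|A|))^{1/2}\le1/2$. Averaging over uniform $\theta$ gives $\E\bar f\ge1/4$. Some $\theta$ therefore has expected excess error at least $\gamma/512$. \qed

\section{Proof of Theorem~\ref{thm:passive}}\label{app:passive}

All matrices are $n\times n$, and norms are normalized. We write $\ip{U,V}=n^{-2}\sum_{i,j}U_{ij}V_{ij}$, $\|U\|_2^2=\ip{U,U}$ and $\|U\|_1=n^{-2}\sum_{i,j}|U_{ij}|$. The norms $\|U\|_\op$ and $\|U\|_*$ are the largest singular value and the sum of the singular values, each divided by $n$. Thus $|\ip{U,V}|\le\|U\|_\op\|V\|_*$ and $\|V\|_2\le\|V\|_*\le\sqrt{\operatorname{rank}V}\,\|V\|_2$. Also $\E(\partial V)^2\le2\|V\|_2^2$.

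\subsection{Rank Matrices and Sparse Estimates}

The \emph{rank matrix} of a generic embedding $X$ is $R_{ij}=n^{-1}\sum_kh_X(i,j,k)$. Each row lists, in some order, $n$ values in $[-1,1]$ with spacing $2/n$. Moreover $\sign\partial R=h_X$.

\begin{lemma}\label{lem:proto}
For $\rho\in(0,1/2]$ there is an explicit $N=(1/\rho)^{O(d)}$ such that the following holds for every generic $X$. Some matrix $\wt R$ with at most $N$ distinct rows, each a row of $R$, satisfies $\dis(\sign\partial\wt R,X)\le\rho$ and $\|R-\wt R\|_1\le\rho$.
\end{lemma}

\begin{proof}
The functions $(j,k)\mapsto P(x_i,x_j,x_k)$, for $i\in[n]$, lie in a vector space of dimension at most $d+1$. So the sets on which they are positive have VC dimension at most $d+1$. Take a maximal subfamily whose pairwise symmetric differences have density more than $\rho/2$. Haussler's bound \cite{haussler} says that it has at most $N=e(d+2)(4e/\rho)^{d+1}$ members. For each $i$, pick a member $i'$ within $\rho/2$ of it, and set $\wt R_{ij}=R_{i'j}$. Since $X$ is generic, $h_X(i,\cdot,\cdot)$ and $h_X(i',\cdot,\cdot)$ differ on at most a $\rho/2$ fraction of pairs. Both claims follow.
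\end{proof}

A \emph{sample} of a matrix $G$ is a triple $(i,j,z)$ with $(i,j)$ uniform, $|z|\le1$ and $\E[z\mid i,j]=G_{ij}$.

\begin{lemma}\label{lem:sparse}
Let $\tau\in(0,1/2]$ and $n\ge C/\tau^3$. From $O(n/\tau^2)$ independent samples of $G$, in time $O(n/\tau^2)$, one can compute $A$ with $\|A-G\|_\op\le\tau$ with probability at least $1-\tau$. The matrix $A$ is a constant matrix plus a matrix with $O(n/\tau^2)$ nonzero entries.
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 2.1]{llv}. Consider a graph on $n'$ vertices with independent edges of probabilities $p_{ij}$, and let $\delta=n'\max p_{ij}$. With probability at least $1-1/n'$, the following holds for every set of at most $10n'/\delta$ vertices. If deleting the edges at these vertices leaves maximum degree $\delta'$, then the remaining adjacency matrix is within $C(\sqrt\delta+\sqrt{\delta'})$ of $(p_{ij})$ in unnormalized spectral norm.

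Let $\Delta=C/\tau^2$. Draw a Poisson number of samples with mean $\Delta n$, and give up if it exceeds $2\Delta n$. Keep a sample $(i,j,z)$ with probability $(2+z)/4$. The numbers kept at the positions $(i,j)$ are independent Poisson variables with means $\mu_{ij}=\Delta(2+G_{ij})/(4n)$. Join row $i$ to column $j$ if this number is positive. We get a bipartite graph on $2n$ vertices with $p_{ij}=1-e^{-\mu_{ij}}$. Thus $|p_{ij}-\mu_{ij}|\le\Delta^2/n^2$ and $\Delta/4\le\delta\le2\Delta$.

Each vertex has degree above $2\Delta$ with probability at most $e^{-\Delta/3}$. By Markov's inequality there are at most $10n/\Delta$ such vertices, except with probability $\Delta e^{-\Delta/3}$. Delete their edges, let $Y$ be the remaining biadjacency matrix, and put $A=(4n/\Delta)Y-2\,\one\one^\top$. Then $A-G=(4n/\Delta)(Y-\mu)$, so
\[
\|A-G\|_\op\le\frac4\Delta\Big(C\sqrt\Delta+\frac{\Delta^2}{n}\Big)\le\tau.
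\]
The failure probability is at most $e^{-\Delta n/3}+\Delta e^{-\Delta/3}+1/(2n)\le\tau$.
\end{proof}

We also use the power method with a random start \cite{power}. If $\|A\|_\op\le L$ with $L\geq1$, then $\poly(L/\tau)\log n$ matrix--vector products give, with probability at least $1-\tau$, a rank-one matrix $H$ with
\begin{equation}\label{eq:power}
\|H\|_2=\|H\|_*=1,\qquad\ip{A,H}\ge\|A\|_\op-\tau.
\end{equation}
Below, every call to Lemma~\ref{lem:sparse} uses fresh triplets. We analyze each iteration assuming that all calls succeed, and we cut it off at the resulting bound on the number of steps.

\subsection{Proof of Part (a)}

Let $X^*$ be a generic optimal embedding, and let $\rho=1/\lceil40/\eps\rceil$. Take $R$, $\wt R$ and $N$ from Lemma~\ref{lem:proto}. Put $M_{ij}=n^{-1}\sum_kT(i,j,k)$. Then
\begin{equation}\label{eq:borda}
\|M-R\|_1\le\E|T-h_{X^*}|\le2\,\OPT.
\end{equation}
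The matrix $M$ has no structure, so we do not try to estimate it entry by entry. We find instead a matrix that is almost as close to $R$ as $M$ is.

\paragraph{The iteration}
Let $\lambda=\rho^2/(12\sqrt N)$ and $\tau=\rho^2\lambda^2/6$. Start from $U=0$. Let $\bar U$ be $U$ rounded entrywise to the grid $\rho\mathbb Z\cap[-1,1]$. For a grid value $v$, let $E^v$ be the indicator matrix of $\{\bar U_{ij}=v\}$. Put $G^v=\frac12(M-U)\circ E^v$, where $\circ$ is the entrywise product. An answered triplet gives the sample $(i,j,\frac12(y-U_{ij})E^v_{ij})$ of $G^v$.

For each $v$, compute $A^v$ by Lemma~\ref{lem:sparse} and $H^v$ by \eqref{eq:power}. If $\ip{A^v,H^v}\ge\lambda+\tau$ for some $v$, add $2\lambda H^v\circ E^v$ to $U$, clip the entries to $[-1,1]$, and repeat. Otherwise stop.

At an update, $\ip{M-U,H^v\circ E^v}=2\ip{G^v,H^v}\ge2\lambda$. So $\|M-U\|_2^2$ drops by at least $8\lambda^2-4\lambda^2$, and clipping does not increase it. There are therefore at most $1/(4\lambda^2)$ updates. The grid has at most $3/\rho$ values, so the total failure probability is at most $6\tau/(\rho\lambda^2)=\rho$. An entry of $U$ is evaluated by replaying the stored rank-one updates, in time $O(\lambda^{-2})$.

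\paragraph{Accuracy}
At the end, $\|G^v\|_\op\le\lambda+3\tau\le2\lambda$ for every $v$. The entrywise sign $S^v=\sign(v-\wt R)$ has at most $N$ distinct rows, so $\|S^v\|_*\le\sqrt N$. For $S=\sign(\bar U-\wt R)=\sum_vS^v\circ E^v$ we get
\[
|\ip{M-U,S}|\le2\sum_v|\ip{G^v,S^v}|\le12\lambda\sqrt N/\rho=\rho.
\]
Hence
\[
\|\bar U-\wt R\|_1=\ip{\bar U-U,S}+\ip{U-M,S}+\ip{M-\wt R,S}\le2\rho+\|M-\wt R\|_1.
\]
With \eqref{eq:borda} and Lemma~\ref{lem:proto}, this gives $\|\bar U-R\|_1\le2\,\OPT+4\rho$.

Let $g=\sign\partial\bar U$, with zeros replaced by $+1$. Fix a row $i$ and put $e_j=\bar U_{ij}-R_{ij}$. If $g$ and $h_{X^*}$ disagree on two distinct items, these can be named $j,k$ so that $R_{ij}<R_{ik}$ and $\bar U_{ij}\ge\bar U_{ik}$. Then $R_{ik}-R_{ij}\le\max\{2e_j,-2e_k\}$. Charge the pair to an item attaining the maximum. An item $j$ is charged only by items whose rank lies on one side of $R_{ij}$ and within $2|e_j|$ of it. There are at most $n|e_j|$ of these. Counting ordered pairs and adding the case $j=k$ gives
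\[
\dis(g,X^*)\le2\|\bar U-R\|_1+1/n.
\]
Including the failure event, $\E\dis(g,X^*)\le4\,\OPT+10\rho$. By \eqref{eq:round}, $\E\err(\wh X)\le9\,\OPT+20\rho+\eps/2\le9\,\OPT+\eps$. The resource bounds hold because $1/\tau=(1/\eps)^{O(d)}$. \qed

\subsection{Proof of Parts (b) and (c)}

Both parts follow from one lemma.

\begin{lemma}\label{lem:score}
Let $1/\theta\geq2$ be an integer, $\alpha=\theta^4$, and $\kappa,\Lambda\ge1$. Suppose that an unknown matrix $V$ with $\|V\|_2\le1$ and $\|V\|_*\le\Lambda$ satisfies:
\begin{enumerate}
\item[(i)] $T\sign\partial V\ge\beta$ outside a set $\mathcal E$ of triplets with $\Pr[\mathcal E]\le\alpha^4$;
\item[(ii)] $\Pr[|\partial V|\le u]\le\kappa u$ for all $u\ge\alpha$.
\end{enumerate}
There is $\Gamma=\poly(\Lambda/\theta)$ such that, if $n\ge\Gamma$, then from $\Gamma n$ uniform triplets and in time $\Gamma n\log n$ one can compute $g:[n]^3\to\{\pm1\}$ with
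\[
\E\dis(g,\sign\partial V)\le150\,\kappa\theta/\beta^3.
\]
Each value of $g$ can be computed in time $\Gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: finding a stationary point.}
Let $w(u)=\max\{0,1-|u|/(2\alpha)\}$ and $\phi(u)=\int_0^uw$. Define
\[
\Psi(U)=\tfrac12\E[T\phi(\partial U)]-\tfrac12\alpha^2\|U\|_2^2.
\]
Then $\Psi(0)=0$ and $\Psi\le1$. The gradient is $\nabla\Psi(U)=G-\alpha^2U$, where $\ip{G,Y}=\frac12\E[Tw(\partial U)\partial Y]$ for all matrices $Y$. To sample $G$, take an answered triplet, set $z=yw(\partial U(t))$, and output $(i,j,z)$ or $(i,k,-z)$ with equal probability. Since $w$ is $1/(2\alpha)$-Lipschitz,
\[
\Psi(U+Y)\ge\Psi(U)+\ip{\nabla\Psi(U),Y}-\|Y\|_2^2/\alpha.
\]

We run the Frank--Wolfe method on the ball $\|U\|_*\le\Lambda$ from $U=0$, and analyze it as in \cite{fw}. Let $\tau\le\alpha^2/(8\Lambda)$ and $\eta=\alpha^3/(32\Lambda^2)$. At each step, estimate $G$ by $A$ using Lemma~\ref{lem:sparse}, and apply \eqref{eq:power} to $A'=A-\alpha^2U$ to get $H$. Stop if $\ip{A',\Lambda H-U}\le\alpha^2/2$. Otherwise add $\eta(\Lambda H-U)$ to $U$.

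At an update, $\ip{\nabla\Psi(U),\Lambda H-U}\ge\alpha^2/2-2\Lambda\tau\ge\alpha^2/4$. So $\Psi$ grows by at least
\[
\eta\alpha^2/4-4\Lambda^2\eta^2/\alpha=\alpha^5/(256\Lambda^2).
\]
There are thus at most $256\Lambda^2/\alpha^5$ updates. Choose $\tau=1/\poly(\Lambda/\theta)$ so that the total failure probability is at most $\theta$. We store $U$ as a sum of rank-one matrices, so each step takes time $\poly(\Lambda/\theta)\,n\log n$. At the end,
\begin{equation}\label{eq:stationary}
\ip{\nabla\Psi(U),V-U}\le\ip{A',\Lambda H-U}+3\Lambda\tau\le\alpha^2.
\end{equation}

\emph{Step 2: near-ties of $U$ are near-ties of $V$.}
Let $W=\E w(\partial U)$ and $Q=\E[w(\partial U)|\partial V|]$. By (i) and the Cauchy--Schwarz inequality,
\[
2\ip{G,V}\ge\beta Q-2\E[|\partial V|\one_{\mathcal E}]\ge\beta Q-3\alpha^2.
\]
Since $w$ vanishes outside $[-2\alpha,2\alpha]$, we have $2\ip{G,U}\le2\alpha W$. Also $2\ip{U,V-U}\le1-\|U\|_2^2$. Substituting these three bounds in \eqref{eq:stationary} gives
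\[
\beta Q+\alpha^2\|U\|_2^2\le2\alpha W+6\alpha^2.
\]
By (ii), $W\le\kappa u+Q/u$ for $u\ge\alpha$. Taking $u=4\alpha/\beta$ gives $\beta Q/2+\alpha^2\|U\|_2^2\le14\kappa\alpha^2/\beta$. With $K=\kappa/\beta^2$, we conclude that
\begin{equation}\label{eq:Q}
Q\le28K\theta^8,\qquad\|U\|_2^2\le14K.
\end{equation}

\emph{Step 3: the bins of $U$ almost determine the comparisons.}
Split $[-1/\theta,1/\theta)$ into $J=2\theta^{-5}$ intervals of length $\alpha$. In row $i$, put item $j$ in the bin of the interval containing $U_{ij}$, or in an overflow bin if there is none. Let $p_{iq}$ be the fraction of items in bin $q\leq J$. Let $s_{iq}$ be the mean of $|V_{ij}-V_{ik}|$ for independent uniform $j,k$ in that bin. Since $w\ge1/2$ on $[-\alpha,\alpha]$,
\[
\E_i\sum_{q\le J}p_{iq}^2s_{iq}\le2Q.
\]

Given a uniform triplet $(i,j,k)$, draw $j'$ and $k'$ independently and uniformly from the bins of $j$ and $k$ in row $i$. By \eqref{eq:Q}, $j$ lies in the overflow bin with probability at most $14K\theta^2$. It lies in a bin with $p_{iq}<\theta^6$ with probability at most $J\theta^6=2\theta$. Applying Markov's inequality in the other bins,
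\[
\Pr[|V_{ij}-V_{ij'}|>\theta]\le14K\theta^2+2\theta+\theta^{-7}\,\E_i\sum_{q\le J}p_{iq}^2s_{iq}\le72K\theta.
\]
The same bound holds for $k$ and $k'$. Write $h=\sign\partial V$. By (ii), $h(i,j',k')=h(i,j,k)\ne0$ except with probability $2\kappa\theta+144K\theta\le146K\theta$.

Define the \emph{cell} of a triplet to consist of $i$ and the bins of $j$ and $k$ in row $i$. Given the cell, $(j',k')$ is independent of $(j,k)$. So some $g_0:[n]^3\to\{\pm1\}$ that is constant on cells has $\dis(g_0,h)\le146K\theta$.

\emph{Step 4: voting.}
The values of $U$ need not order the bins correctly, so we learn the order from data. Draw $Cn(J+1)^2/\theta^2$ fresh triplets, and let $g$ be the majority answer in each cell, with ties broken arbitrarily. This minimizes the empirical error over at most $2^{n(J+1)^2}$ predictors, one of which is $g_0$. Hoeffding's maximal inequality gives $\E[\err(g)-\err(g_0)]\le\theta$.

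For predictors with values $\pm1$, $\err(g)=(1-\E_t[Tg])/2$. By (i), $T(h-g)\ge2\beta\one\{g\ne h\}-4\cdot\one_{\mathcal E}$ at every triplet. Also $T(h-g_0)\le2\cdot\one\{g_0\ne h\}$. Therefore
\[
\beta\dis(g,h)\le\dis(g_0,h)+\err(g)-\err(g_0)+2\alpha^4.
\]
The right side has mean at most $149K\theta$. Dividing by $\beta$ and adding the failure probability $\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passive}(b)]
Take $\theta=1/\lceil2400/(\beta^3\eps)\rceil$ and $\alpha=\theta^4$. For $C$ large, the exceptional fraction $\nu=(\beta\eps)^C$ is at most $\alpha^4/2$. Perturb $X^*$ to make it generic. This changes only predictions that were zero, and these belong to the exceptional set.

Apply Lemma~\ref{lem:proto} with $\rho=\alpha^4/2$, and let $V=\wt R$ and $\Lambda=\sqrt N$. Condition (i) holds because $\nu+\rho\le\alpha^4$. The rows of $V$ have spacing $2/n$, so $\Pr[|\partial V|\le u]\le u+1/n$. Thus (ii) holds with $\kappa=2$ when $n\ge1/\alpha$. Lemma~\ref{lem:score} gives, for the original $X^*$,
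\[
\E\dis(g,X^*)\le300\theta/\beta^3+\rho+\nu\le\eps/4.
\]
Now apply \eqref{eq:round}. The resource bounds hold because $\Lambda/\theta=(\beta\eps)^{-O(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passive}(c)]
Subtract from each row of the squared distance matrix $D$ its mean, and scale the result to a matrix $V$ with $\|V\|_2=1$. Then $V$ has rank at most $d+1$, so we may take $\Lambda=\sqrt{d+1}$. Moreover $\partial V=\sqrt2\,\partial D/(\E(\partial D)^2)^{1/2}$.

Take $\theta=1/\lceil600\kappa/(\beta^3\eps)\rceil$. Condition (i) holds for $C$ large. Condition (ii) holds when $n\ge\alpha^{-3}$, because $X^*$ is $\kappa$-spread. Lemma~\ref{lem:score} gives $\E\dis(g,X^*)\le\eps/4$, and \eqref{eq:round} finishes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:coord}}

The oracle is $(\beta,3/n)$-reliable. Apply Theorem~\ref{thm:passive}(b) with $\eps\to0$ slowly enough. Then $\dis(\wh X,X^*)\to0$ in probability. It suffices to show that any deterministic sequence of embeddings $\wh X$ with $\dis(\wh X,X^*)\to0$ has a subsequence along which the displayed error tends to zero.

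Let $\mu$ be the limiting distribution and $\Omega$ its domain. We use \cite[Theorem 1]{arias}: if $\varphi:\Omega\to\R^d$ satisfies
\begin{equation}\label{eq:isotonic}
\|x-x'\|<\|x-x''\|\ \Longrightarrow\ \|\varphi(x)-\varphi(x')\|\le\|\varphi(x)-\varphi(x'')\|
\end{equation}
for all $x,x',x''\in\Omega$, then $\varphi$ is a similarity or a constant.

Since $\mu$ has a density, the fraction of ties in $X^*$ tends to zero. So for large $n$, no $n/2$ of the points $\wh x_i$ coincide. Apply a similarity so that the unit ball is a smallest closed ball containing at least $n/2$ of them. Along a subsequence, the empirical distribution of the pairs $(x_i^*,\wh x_i)$ converges weakly to a measure $\pi$ on $\R^d\times(\R^d\cup\{\infty\})$. Let $F$ be its support. The second factor is compact, so $F$ projects onto $\overline\Omega$.

Let $F_0$ be the closure of $\{x:(x,z)\in F\text{ for some finite }z\}$, and let $F_\infty=\{x:(x,\infty)\in F\}$. These closed sets cover $\overline\Omega$. Also $\mu(F_0)\ge1/2$, so $F_0$ is infinite. Suppose that $F_\infty$ is nonempty. By connectedness there is $x'\in F_0\cap F_\infty$. Choose $(x'',z'')\in F$ with $z''$ finite and $x''\ne x'$. Then choose $(x,z)\in F$ with $z$ finite and $\|x-x'\|<\|x-x''\|$. Triplets whose items lie near $(x,z)$, $(x',\infty)$ and $(x'',z'')$ have $h_{X^*}=-1$ and $h_{\wh X}=+1$. Their fraction stays bounded away from zero, which is a contradiction. So $F_\infty$ is empty.

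The same argument shows that every $\varphi:\Omega\to\R^d$ whose graph lies in $F$ satisfies \eqref{eq:isotonic}, and is therefore affine. If some $x\in\Omega$ had two partners in $F$, we would get two affine maps that differ at exactly one point of $\Omega$. So $\varphi$ is unique, and $\pi$ is carried by its graph. If $\varphi$ were constant, most of the $\wh x_i$ would eventually lie in a ball of radius $1/2$, contrary to the normalization. Hence $\varphi$ is a similarity. The function $\min\{1,\|\varphi^{-1}(z)-x\|^2\}$ is bounded, continuous and zero $\pi$-almost everywhere, so its empirical mean tends to zero. \qed

\end{document}
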